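# LOSS OF RANK IN THE MODIFIED GRAM–SCHMIDT ORTHOGONALIZATION OF NEARLY ORTHOGONAL VECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Lower bounds are given for the errors in the square-root-free modified Gram–Schmidt procedure. The arithmetic is binary with rounding to nearest and unit roundoff $u=2^{-t}$, $t\ge 11$. Inner-products are accumulated exactly, or in double precision if the matrix has at most $1/(200u)$ rows. For every $0<\varepsilon\le 1/4$ we construct a matrix with

$$n=O\big(u^{-2/3}+\log(1/\varepsilon)\big)$$

columns, orthogonal to within $\varepsilon$, for which the computed columns are exactly linearly dependent. For exact accumulation this order of $n$ is the least possible. There is also a singular matrix of order less than $6u^{-2/3}$ which the procedure returns unchanged, so that reorthogonalization has no effect on it. For least squares problems the perturbation of $2n^{3/2}$ machine units in Björck's analysis can be reduced to about $n$ units. When $n^3u$ is small, no pivoting strategy reduces it below $n/\sqrt3-O(\sqrt n)$ units.

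Key words: Orthogonalization, least squares, rounding errors, lower bounds.

## 1. Introduction.

Let $A$ be a real $m\times n$ matrix, and let $Q$ be the matrix computed from it by the modified Gram–Schmidt procedure in $t$-digit binary arithmetic. We put $u=2^{-t}$ and denote the spectral condition number of $A$ by $\varkappa(A)$. If $\hat X$ is the matrix $X$ with its columns scaled to unit length, we measure the deviation from orthogonality of $X$ by

$$\omega(X)=\|I-\hat X^T\hat X\|_2 .$$

Linearly dependent columns give $\omega(X)\ge1$.

Björck [1] analysed the procedure with inner-products accumulated in double precision. He showed that $Q$ has full rank if $n^{3/2}u\varkappa(A)$ is small, and bounded $\omega(Q)$ by a quantity of order $n^2u\varkappa(A)$. For the least squares solution he obtained the error bound which corresponds to a relative perturbation of about $2n^{3/2}u$ in the data, without reorthogonalization and for any pivoting strategy. Björck and Paige [2], following an observation of Sheffield, interpreted the procedure as a Householder factorization of a larger matrix. Their argument removes a factor $n^{1/2}$ from the last two estimates. Giraud and Langou [3] proved that $Q$ is well-conditioned when $n^{3/2}u\varkappa(A)$ is small, and for numerically non-singular matrices one reorthogonalization is known to give a deviation bounded by $u$ times a polynomial in the dimensions [4].

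Läuchli's example, reproduced in [1], shows that the factor $\varkappa(A)$ is needed. We know of no corresponding lower bounds for the powers of $n$. One might expect that they are due to the method of analysis, at least for columns which are already almost orthogonal, since the procedure then has almost nothing to do.

In this paper we show that this is not so.

1. For every $0<\varepsilon\le1/4$ there is a matrix with $\omega(A)\le\varepsilon$ and $n\le31u^{-2/3}+96\log_2(1/\varepsilon)$ for which $Q$ is exactly rank deficient. For exact accumulation both terms are necessary, apart from constants (section 5).
2. For $n\ge512$ there are matrices with $Q=A$ and $\omega(A)\ge\min(1,n^{3/2}u)/136$. For $n\ge6u^{-2/3}$ they can be taken singular (section 6).
3. If $n$ and $\varkappa$ exceed a constant and $n^{3/2}u$ is small, then $\omega(Q)$ can be a constant times $\min(1,n^{3/2}u\varkappa)$ with $\varkappa(A)\le\varkappa$ (section 6).
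4. If $n^3u$ is small, there is a least squares problem whose backward error is at least $(n/\sqrt3-O(\sqrt n))u$ for all $n!$ orders of the columns (section 7).

These results hold for exact accumulation whenever $t\ge11$. For double precision accumulation we need $m\le2^t/200$, an assumption of the same kind as (4.10) in [1]. For fixed $\varepsilon$ the first example satisfies it when $t$ is large enough. A simpler example in section 4 needs only 1025 columns in IEEE half precision with single precision accumulation, a type of arithmetic studied in [9].

The errors in our examples are those which rounding to nearest actually produces. That the errors in a long sum can be made to agree in sign is classical, see [8] and [5] ch. 4. Exact rounding examples for Krylov methods, with condition numbers of order $1/u$ or more, have recently been given by Sinha [7]. The difficulty here is that the errors must agree in sign although the vectors subtracted are mutually orthogonal.

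## 2. Description of the algorithm and the arithmetic.

We use the form of the procedure given in [1]. Let $a_j^{(1)}=a_j$ be the columns of $A$. In step $k$ the *pivot* is $q_k=a_k^{(k)}$, and for $j>k$ we compute

$$d_k=\mathrm{fl}(s(q_k,q_k)),\quad r'_{kj}=\mathrm{fl}\big(s(q_k,a_j^{(k)})/d_k\big),\quad a_j^{(k+1)}=\mathrm{fl}\big(a_j^{(k)}-\mathrm{fl}(r'_{kj}q_k)\big).\tag{2.1}$$

Here $s$ is the accumulated inner-product. A step with $q_k=0$ is skipped. The result is $Q=(q_1,\dots,q_n)$ and a unit upper triangle $R'$. A right hand side $b$ is treated as an additional column with multipliers $y_k'$, and $R'x=y'$ is solved by back-substitution, again with accumulation. For the analysis we put $r_{kj}=\|q_k\|r'_{kj}$ and $y_k=\|q_k\|y_k'$.

We call the successive steps applied to one column a *sweep*. To *reorthogonalize* a column is to repeat its sweep before it becomes a pivot, adding the new multipliers to the old ones. Norms are $L_2$-norms, except that the suffix $E$ denotes the Frobenius norm. We write $(x;y)$ for a partitioned column and $\mathbf 1$ for a vector of ones.

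Rounding is to nearest with ties to even, $t\ge11$, and there is no overflow or underflow. Thus $|\mathrm{fl}(x)-x|\le u\min(|x|,|\mathrm{fl}(x)|)$. Scaling columns by powers of two does not affect the computation. We allow two modes of accumulation:

- *exact accumulation*, for which we put $\mu=0$;
- *double precision accumulation*, with $2t$ digits and in any order, for which we assume $m\le2^t/200$ and put $\mu=2mu$.

All statements refer to either mode unless otherwise said. In both modes

$$|s(x,y)-x^Ty|\le\mu u|x|^T|y|,\qquad\mu\le0.01 .\tag{2.2}$$

Moreover, if the products $x_iy_i$ are multiples of a power of two $g$, then

$$s(x,y)=x^Ty\quad\text{provided that}\quad|x|^T|y|\le2^{2t}g .\tag{2.3}$$

We say that a floating point number $y$ has *spacing* $g$, a power of two, if $2^{t-1}g<|y|<2^tg$. If then $|v|\le g$, the operation $\mathrm{fl}(y-v)$ subtracts from $y$ the multiple of $g$ nearest to $v$.

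LEMMA 2.1. *Let $\|y\|\le2\|x\|$ and $|x^Ty|\le u\|x\|^2/3$. Suppose that in each row either $|x_i|\le1.1|y_i|$, or $y_i$ has a spacing $g$ with $|x_i|\le2^tg$. Then a step with pivot $x$ leaves $y$ unchanged.*

By (2.2) the multiplier is less than $0.36u$ in modulus. The quantity subtracted from $y_i$ is therefore at most $0.4u|y_i|$ in the first case and $0.4g$ in the second. The distance from $y_i$ to any other floating point number is at least $u|y_i|$ and $g$ respectively, which proves the lemma.

## 3. Upper bounds for the errors.

Lemma 3.1 and theorem 3.2 repeat the argument of [2], and are included to fix the constants. We define, for $\theta_k<1$,

$$\theta_k=\big((1+1.5\mu)k+4\sqrt k\big)u,\qquad\gamma_k=\frac{\theta_k}{1-\theta_k},\qquad\Gamma_n=\Big(\sum_{k<n}\gamma_k^2\Big)^{1/2}.$$

If $nu\le0.03$, then

$$\gamma_k\le6ku\quad(k\le n),\qquad\Gamma_n\le3.5\,n^{3/2}u .\tag{3.1}$$

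Let $q_1,\dots,q_k$ be non-zero pivots and $U$ the strictly upper triangular part of $\hat Q^T\hat Q$. The vectors $v_i=(-e_i;\hat q_i)$ have length $\sqrt2$, so $H_i=I-v_iv_i^T$ is orthogonal. With $V=(v_1,\dots,v_k)$, induction gives

$$P=H_1\cdots H_k=I-V(I+U)^{-1}V^T.\tag{3.2}$$

LEMMA 3.1. *Let a sweep with these pivots take $b$ into $b^{(k+1)}$, and put $\tilde y=(I+U^T)^{-1}\hat Q^Tb$. Then $P^T(0;b)=(\tilde y;b-\hat Q\tilde y)$ and*

$$\|(y;b^{(k+1)})-P^T(0;b)\|\le\gamma_k\|b\|,\qquad\|\hat Qy+b^{(k+1)}-b\|\le\gamma_k\|b\| .$$

The identity follows from (3.2). Put $r_i=\hat q_i^Tb^{(i)}$ and $\delta_i=b^{(i+1)}-b^{(i)}+y_i\hat q_i$. From (2.1) and (2.2),

$$|r_i-y_i|\le2.1u|y_i|+\mu u\|b^{(i)}\|,\qquad\|\delta_i\|\le u\|b^{(i+1)}\|+u|y_i| .$$

The vectors $z_i=(y_1,\dots,y_{i-1},0,\dots,0;b^{(i)})$ satisfy

$$z_{i+1}=H_iz_i+(r_i-y_i)v_i+(0;\delta_i).$$

If $W=\max\|z_i\|$, the lengths of the last two terms add up to at most $(1+1.5\mu)uW+4u|y_i|$. Since $\sum|y_i|\le\sqrt k\,W$, the sum over $i$ is at most $\theta_kW$. Hence $W\le\|b\|+\theta_kW$, and both estimates follow.

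THEOREM 3.2. *Let $\theta_n<1$ and $\beta=\Gamma_n/\sigma_{\min}(\hat A)<1$. Then $Q$ has rank $n$ and $\omega(Q)\le2\beta/(1-\beta)$. The computed $x$ is the exact least squares solution for a perturbation of $(0;A)$, $(0;b)$ of relative size at most $\gamma_n+1.06u(1+\gamma_n)$, measured in the Frobenius norm.*

By the lemma, column $j$ of $\hat QR-A$ has length at most $\gamma_{j-1}\|a_j\|$. As $\beta<1$, such a perturbation cannot make the columns dependent. Thus no pivot vanishes and $Q$ has rank $n$.

The reflection $H_j$ takes $(r_{1j},\dots,r_{j-1,j},0,\dots,0;q_j)$ into column $j$ of $(R;0)$, which the later reflections leave fixed. Hence

$$P(R;0)=(0;A)+F,\qquad\|Fe_j\|\le\gamma_{j-1}\|a_j\| .$$

It follows that $\|Fz\|\le\beta\|Az\|$ for all $z$, so the angle between $P(Rz;0)$ and $(0;Az)$ is at most $\arcsin\beta$. The leading block $I-(I+U)^{-1}$ of $P$ therefore has norm at most $\beta$, and $\|U\|\le\beta/(1-\beta)$.

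Finally, by (8.12) in [1], the back-substitution gives $(R+\delta R)x=y$ with $\|\delta R\|_E\le1.06u\|R\|_E$. Thus $x$ minimizes $\|P(y;b^{(n+1)})-P(R+\delta R;0)x\|$, and the theorem is proved.

Note that $\sigma_{\min}(\hat A)\ge1/\varkappa(A)$, and that the zero rows do not change the least squares problem. *For large $n$ and small $nu$ the backward error is thus at most about $n$ machine units.*

We also need a bound in which the conditioning does not appear.

LEMMA 3.3. *If $A$ has no zero column, $Q=A$ and $\Gamma_n\le0.08$, then $\omega(A)\le4.4\,\Gamma_n$.*

Assume inductively that the matrix $U$ of the first $j-1$ columns has $\|U\|_E\le1/4$, and apply lemma 3.1 to $b=a_j=b^{(j)}$. The second estimate gives $\|y\|\le\sqrt2\gamma_{j-1}\|a_j\|$, and the first gives $\|\tilde y\|\le(1+\sqrt2)\gamma_{j-1}\|a_j\|$. The next column $(I+U^T)\tilde y/\|a_j\|$ of $U$ then has length at most $3.1\gamma_{j-1}$. Hence $\|U\|_E\le3.1\Gamma_n\le1/4$ throughout, and $\omega(A)\le\sqrt2\|U\|_E$ proves the lemma.

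## 4. Loss of rank.

We first construct orthogonal pivots which all cause the same rounding error. Let $M$ rows be divided into *groups* of four consecutive rows.

LEMMA 4.1. *Let $G=4^d$, $d\ge2$, $L=3G/4$, and let $M$ be a multiple of $4G$. There are vectors $\chi_1,\dots,\chi_L$ of zeros and ones, each with exactly one 1 in every group, such that $\chi_k^T\chi_l=M/16$ for $k\ne l$ and no component of $\sum\chi_k$ exceeds $L/2$.*

Label the groups by the vectors $i\in\mathbb F_4^d$, using each label equally often, and the rows of a group by $x\in\mathbb F_4$. For each of the $L$ vectors $k\in\mathbb F_4^d$ with $k_1\ne0$, let $\chi_k$ be 1 where

$$x=k\cdot i+k_1k_2 .$$

If $k\ne l$, then $(k-l)\cdot i$ takes all values equally often, so $\chi_k$ and $\chi_l$ agree in one quarter of the groups. For fixed $i$ and $k_1\ne i_2$, the right hand side takes all values equally often as $k_2$ varies. Thus two of the three values of $k_1$ contribute $L/12$ each to a component of $\sum\chi_k$, and the third at most $L/3$. This proves the lemma.

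The vectors $p_k=\mathbf 1-4\chi_k$ have components $1$ and $-3$, and

$$p_k^Tp_l=3M\delta_{kl},\qquad\|p_k\|_1=3M/2 .\tag{4.1}$$

They are orthogonal to every vector which is constant on the groups. If all components of $y$ have spacing $g$ and $|r-g/4|\le g/20$, then

$$\mathrm{fl}(y-\mathrm{fl}(rp_k))=y+g\chi_k=y-\tfrac g4p_k+\tfrac g4\mathbf 1 .\tag{4.2}$$

*The error $\frac g4\mathbf 1$ does not depend on $k$. It is orthogonal to all the $p_l$, so the later steps do not remove it.*

In this section and the next we take

$$K=3\cdot2^{t-2},\quad d=\lceil(t+3)/3\rceil,\quad G=4^d,\quad L=3G/4,\quad N=4^{t+3-2d}.$$

Then $N\ge256$, the ratio $G/N$ is 1, 4 or 16, and

$$L\sqrt N=8K,\qquad L\le K/2 .\tag{4.3}$$

The three cases give

$$L\ge3u^{-2/3},\quad 8G\le81u^{-2/3},\quad L+N+1\le9u^{-2/3},\quad4L+N\le31u^{-2/3}.\tag{4.4}$$

Let $H$ be the Kronecker power of order $N$ of the $4\times4$ matrix $\mathbf 1\mathbf 1^T-2I$. It is a symmetric Hadamard matrix with row sums $\sqrt N$. Let $h_j$ be its $j$th column with every component repeated $M/N$ times, so that

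$$h_j^Th_l=M\delta_{jl},\qquad\mathbf 1^Th_j=M/\sqrt N,\qquad\sum_jh_j=\sqrt N\,\mathbf 1 .\tag{4.5}$$

THEOREM 4.2. *There is a matrix with $n\le9u^{-2/3}$, $m\le81u^{-2/3}$ and $\omega(A)\le2u^{1/3}$ for which $Q$ has rank $n-1$.*

Take $M=4G$ and $m=2M$. The columns of $A$ are, in this order,

$$a_0=(\mathbf 1;\mathbf 1),\qquad(p_k;0)\quad(1\le k\le L),\qquad c_j+w\quad(1\le j\le N),$$

where

$$c_j=K(-h_j;h_j),\qquad w=\tfrac14\sum_k(p_k;0).$$

The first $L+1$ columns and the $c_j$ are mutually orthogonal, and $w$ lies in the span of the former. Partitioning $\hat A^T\hat A$ we get

$$\omega(A)\le\rho+\rho^2,\qquad\rho=\sqrt N\,\|w\|/\|c_1\| .\tag{4.6}$$

Here $\rho^2=3LN/(32K^2)=6/L$, and (4.4) gives the bound for $\omega(A)$.

By (2.3) the inner-products among the first $L+1$ columns are computed exactly, so these columns are never changed. Lemma 2.1, applied to $2^{t-1}a_0$, shows that the first step does not change the last $N$ columns either.

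We claim that before the step with $p_k$ the upper half of $c_j+w$ has become

$$-Kh_j+\tfrac{k-1}4\mathbf 1+\tfrac14\sum_{l\ge k}p_l=-Kh_j+\tfrac L4\mathbf 1-\sum_{l\ge k}\chi_l .$$

This is true for $k=1$. The components are integers within $L/4\le K/8$ of $\pm K$, and so have spacing 1. The exact multiplier is $1/4$, and by (2.2) and (4.1) the computed one differs from it by less than $0.01$. Thus (4.2) proves the claim for $k+1$.

After the step with $p_L$ the last $N$ columns are

$$f_j=\big(-Kh_j+\tfrac L4\mathbf 1;\ Kh_j\big).$$

By (4.3) and (4.5),

$$f_j^Tf_l=2MK^2\delta_{jl}+\frac{LM}{16}\Big(L-\frac{8K}{\sqrt N}\Big)=2MK^2\delta_{jl},$$

so by lemma 2.1 the remaining steps leave them unchanged. They are orthogonal to the $(p_k;0)$, but

$$\sum_jf_j=K\sqrt N\,a_0 .$$

This proves the theorem. Note that no cancellation warns of the failure: every column keeps almost its original length.

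For $t=11$ we have $K=1536$, $L=768$ and $N=256$. In every inner-product whose pivot is $a_0$ or $(p_k;0)$, the terms are integers with moduli summing to at most $8192\cdot1728<2^{24}$. The components of the $f_j$ are 64 times integers of modulus at most 27. Accumulation with 24 digits is therefore exact in any order. Scaling the last $N$ columns by $2^{-10}$ keeps all quantities within the normal range of IEEE half precision. *Thus in half precision with single precision accumulation, an $8192\times1025$ matrix with $\omega(A)<0.1$ gives an exactly rank deficient $Q$.*

For exact accumulation the example extends to the version of the procedure which normalizes each pivot. Take $M=8G$ and give each $p_k$ two rows of its own with the entries $6\sqrt G$ and $2\sqrt G$, including these rows in $w$. The pivots then have lengths $4\sqrt G$, $8\sqrt G$ and $4K\sqrt G$. All normalizations are exact, the new components of $w$ are annihilated exactly, and the rest is as before with $\rho^2=16/L$.

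## 5. Growth of a small deviation from orthogonality.

In section 4 the multipliers $1/4$ were supplied by the vector $w$ in the data. We now let the rounding errors of one set of steps supply the multipliers for the next set, on a larger scale.

THEOREM 5.1. *For $0<\varepsilon\le1/4$ there is a matrix with $\omega(A)\le\varepsilon$,*

$$n\le31u^{-2/3}+96\log_2(1/\varepsilon),\qquad m=O\big(u^{-2/3}(t+\log(1/\varepsilon))\big),$$

*for which $Q$ has rank less than $n$.*

Put $S=1+\lceil\log_2(1/\varepsilon)\rceil\ge3$ and $M=24G$. We use blocks $1,\dots,S$ of $M$ rows each, with the following parameters.

| block | $L_s$ | $\alpha_s$ | $g_s$ |
|---|---|---|---|
| $s\le S-2$ | $48$ | $12$ | $2^{s-S}$ |
| $s=S-1$ | $L$ | $\frac32\sqrt G$ | $4/\sqrt G$ |
| $s=S$ | $L$ | $\frac32\sqrt G$ | $1$ |

They satisfy

$$\alpha_s^2=3L_s,\qquad2\alpha_sg_s=L_{s-1}g_{s-1}\quad(s\ge2).\tag{5.1}$$

Since $\sum_{s<S}g_s^2<1$, an expansion in base 4 gives at most $3\max(S,d)$ powers of two $\lambda_i$ such that

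$$\sum_{s<S}g_s^2+\sum_i\lambda_i^2=1 .\tag{5.2}$$

For each $\lambda_i$ we add one extra block of $M$ rows.

Let $p_{s,k}$, $1\le k\le L_s$, be the vectors (4.1) for $L_s$, placed in block $s$. For $s\ge2$ divide block $s-1$ into $L_s$ equal runs of consecutive rows. Let $z_{s,k}$ be $\alpha_s$ on the $k$th run and zero elsewhere. The length of a run is a multiple of 8. Hence all the $p_{s,k}$ and $z_{s,k}$ are mutually orthogonal, and by (5.1) they have squared length $3M$.

Let $\sigma$ consist of repetitions of $(1,1,1,1,-1,-1,-1,-1)$. With $\circ$ denoting the componentwise product, define $a_0$ and $c_j$ by:

| | block $s<S$ | block $S$ | extra block $i$ |
|---|---|---|---|
| $a_0$ | $g_s\sigma$ | $\mathbf 1$ | $\lambda_i\mathbf 1$ |
| $c_j$ | $Kg_s\,\sigma\circ h_j$ | $-Kh_j$ | $K\lambda_ih_j$ |

Each $h_j$ is constant on the runs of eight rows which form the periods of $\sigma$. Thus $a_0$ and the $c_j$ are orthogonal to all $p_{s,k}$ and $z_{s,k}$. By (4.5) and (5.2) they are also orthogonal to each other, and $\|c_j\|^2=2MK^2$.

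The columns of $A$ are, in this order:

- $a_0$, and all $z_{s,k}-p_{s,k}$ with $s\ge2$;
- the $p_{1,k}$, which we call stage 1;
- for $s=2,\dots,S$, the $z_{s,k}+p_{s,k}$, which we call stage $s$;
- the $N$ columns $c_j+w$, where $w=\frac{g_1}4\sum_kp_{1,k}$.

Their number is $49+96(S-3)+4L+N$, which by (4.4) is within the stated bound. In (4.6) we have $\|w\|^2=9Mg_1^2$ and $\rho\le g_1/2$. Hence $\omega(A)\le g_1\le\varepsilon$.

We next check the inner-products which must be exact in the double precision mode. Let $y$ be a vector whose components in each block $s$ are multiples of $g_s$ of modulus at most $2^tg_s$. By (5.1),

$$\alpha_sg_{s-1}=6(L_s/L_{s-1})g_s$$

is a multiple of $g_s$. So the terms of $(z_{s,k}\pm p_{s,k})^Ty$ are multiples of $g_s$, and their moduli sum to at most

$$2^t\big(6/L_{s-1}+3/2\big)Mg_s\le2^t\cdot2Mg_s\le2^{2t}g_s .$$

By (2.3) this inner-product is exact, and so is $p_{1,k}^Ty$. The inner-products among the $p_{1,k}$ and $z_{s,k}\pm p_{s,k}$ have integer terms with moduli summing to at most $6M$, and are exact too.

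It follows that only the last $N$ columns can change. The step with $a_0$ does not change them, by lemma 2.1, and the pivots $z_{s,k}-p_{s,k}$ give zero multipliers.

Let $\mathbf 1_s$ be the vector of ones on block $s$. We prove by induction that after stage $s$ the last $N$ columns are

$$c_j+\tfrac14L_sg_s\mathbf 1_s+v_s,\qquad v_s=\tfrac14\sum_{i=2}^sg_i\sum_k(z_{i,k}-p_{i,k}).\tag{5.3}$$

For $s=1$ this is the computation of section 4. For $s\ge2$, (5.1) gives

$$\tfrac14L_{s-1}g_{s-1}\mathbf 1_{s-1}=\tfrac{g_s}2\sum_kz_{s,k}.$$

At the beginning of stage $s$ the columns are therefore

$$c_j+\tfrac{g_s}4\sum_k(z_{s,k}+p_{s,k})+v_s .$$

The first multiplier is $g_s/4$. On block $s-1$ the step subtracts $\alpha_sg_s/4=L_{s-1}g_{s-1}/8$ from one run. This is a multiple of $g_{s-1}$, and there is no rounding error. On block $s$ the error is $\frac{g_s}4\mathbf 1_s$, by (4.2). It is orthogonal to all pivots of the stage, so every multiplier of the stage is $g_s/4$, and (5.3) follows.

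We have used that the components in block $s$ keep the spacing $g_s$. This is so because by lemma 4.1 and (4.3) they never differ from $\pm Kg_s$ by more than $L_sg_s/2\le Kg_s/4$.

After stage $S$ the columns are $f_j+v_S$, where $f_j=c_j+\frac L4\mathbf 1_S$. As in section 4, $f_j^Tf_l=2MK^2\delta_{jl}$, and the $f_j$ are orthogonal to $v_S$. Further $\|v_S\|^2=\frac38M\sum_{s\ge2}L_sg_s^2\le\frac34ML$, so that

$$\frac{\|v_S\|^2}{2MK^2}\le\frac{3L}{8K^2}=\frac{4u}{\sqrt N}\le\frac u4 .$$

By lemma 2.1 the remaining steps change nothing. The sum of the last $N$ columns of $Q$ is $K\sqrt N\,a_0+Nv_S$. This is a combination of the preceding columns, and the theorem is proved.

*Every 96 additional columns thus double the factor by which the deviation from orthogonality is amplified.* We now show that neither term in the bound for $n$ can be omitted.

THEOREM 5.2. *Let $\omega(A)\le\varepsilon\le1/4$, and let $Q$ have rank less than $n$. Then $n>u^{-2/3}/3$. For exact accumulation we also have $n\ge\frac14\log_2\big(1/(100\varepsilon)\big)$.*

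If $n\le u^{-2/3}/3$, then (3.1) gives $\Gamma_n<0.7<\sqrt{3/4}\le\sigma_{\min}(\hat A)$, contrary to theorem 3.2.

For the second part let $c\le0.01$ bound the moduli of the cosines between different columns before some step. Since $y$ itself is a candidate for the rounded value, $|\mathrm{fl}(y-v)-y|\le2|v|$. With exact accumulation the step therefore changes each column by at most $\eta=2.01c$ times its length. The new cosines are at most

$$(c+2\eta+\eta^2)/(1-\eta)^2\le6c .$$

Initially we can take $c=\varepsilon$. If $100n6^n\varepsilon\le1$, then no column vanishes and all final cosines are at most $1/(100n)$, so $Q$ has full rank. Since $n6^n\le16^n$, the theorem follows.

*For exact accumulation, the least number of columns for which a matrix with $\omega(A)\le\varepsilon$ can lose rank is thus of the exact order $u^{-2/3}+\log(1/\varepsilon)$.*

## 6. Matrices which are left unchanged.

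It is natural to try to repair a loss of orthogonality by repeating the procedure. This is useless if every column is returned unchanged by its sweep.

THEOREM 6.1. *For $n\ge512$ there is an $n\times n$ matrix $X$ without zero columns for which $Q=X$ and $\omega(X)\ge\min(1,n^{3/2}u)/136$. For $n\ge6u^{-2/3}$ it can be taken singular.*

By lemma 3.3 these orders of magnitude cannot be improved.

We choose the parameters anew. Let $N$ be a power of 4 and $L$ a power of 2 with

$$256\le N\le L,\qquad L\sqrt N\le2^{t+2}.\tag{6.1}$$

We shall construct a matrix of order $L+N$ with $Q=X$ and $\omega(X)\ge L\sqrt Nu/6$, which is singular if $L\sqrt N=2^{t+2}$. We call this the singular case.

For $0\le k<L$ let $s_k$ have the components $(-1)^{i\cdot k}$, $1\le i<L$, where $i\cdot k$ is the inner-product of the binary digits. Then $s_k^Ts_l=L\delta_{kl}-1$ and $\sum s_k=0$. The first $L$ columns of $X$ are

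$$x_k=(\mathbf 1;\sqrt Ns_k;0),$$

with parts of dimension $N$, $L-1$ and 1. They satisfy $x_k^Tx_l=NL\delta_{kl}$, and by (2.3) they are never changed. Put

$$w=\frac1{4L}\sum_k(L-k)x_k,\qquad\|w\|^2=\frac{N(L+1)(2L+1)}{96}.$$

The upper components of $w$ are $(L+1)/8$. Expanding $k$ in binary digits we find that its middle component $i$ is $i\sqrt N/8$ if $i$ is a power of two, and zero otherwise.

Let $K$ be the integer congruent to $\sqrt N/8$ modulo $\sqrt N$ which is nearest to $\|w\|$ in the singular case, and nearest to $3\cdot2^{t-2}$ otherwise. Put $\eta=0$ in the singular case and $\eta=\mathrm{fl}\big((K^2-\|w\|^2)^{1/2}\big)$ otherwise. Since $\sqrt N\le2^t/64$, we have

- $0.56<Ku<0.59$ in the singular case;
- $0.74<Ku<0.76$ and $\|w\|u<0.29$ otherwise.

With $H$ the Hadamard matrix of order $N$ described in section 4, the last $N$ columns are

$$a_j=(Kc_j;0;\eta)+w,\qquad c_j=He_j-\mathbf 1/\sqrt N .$$

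Here $\mathbf 1^Tc_j=0$, $c_j^Tc_l=N\delta_{jl}-1$ and $\sum c_j=0$. The upper components of $a_j$ are $\pm K-D$, where $D=K/\sqrt N-(L+1)/8$ is an integer with $0<D<K/16$. They therefore have spacing 1.

We claim that before the step with $x_k$ the column $a_j$ has become

$$a_j-\tfrac14\sum_{l<k}(0;\sqrt Ns_l;0).\tag{6.2}$$

The inner-product of (6.2) with $x_k$ is $N(L-k)/4+Nk/4$, so the exact multiplier is $1/4$.

The middle components of (6.2) are integers of modulus at most $\frac3{16}L\sqrt N<2^t$. The middle part has length at most $\|w\|+L\sqrt N/8<1.1\cdot2^t$. As $N\le\sqrt{NL}\le2^{t-2}$, the moduli of the terms in the inner-product sum to less than $2^{2t}$, and the multiplier is computed exactly.

The step leaves the upper components unchanged, since it subtracts only $1/4$ from them, and it is exact on the middle components. This proves the claim. Since $\sum s_l=0$, *after $L$ steps the column is back at $a_j$.*

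For the remaining steps we have

$$a_j^Ta_l=NK^2\delta_{jl}+\Delta,\qquad\Delta=\|w\|^2+\eta^2-K^2.$$

In the singular case $|\Delta|\le1.01\sqrt NK$, and otherwise $|\Delta|\le2.1uK^2$. In both cases $|\Delta|\le uNK^2/4$. The $a_j$ agree outside their upper parts, so lemma 2.1 applies, and $Q=X$.

The block of $\hat X^T\hat X$ which couples the $x_k$ with the $a_j$ has norm

$$\sqrt N\|w\|/\|a_1\|\ge L\sqrt Nu/6 .$$

In the singular case $\sum a_j=Nw$ is a combination of the $x_k$.

It remains to choose $L$ and $N$, after which we enlarge $X$ to order $n$ by a direct sum with a unit matrix. For $n\le5u^{-2/3}$ take $L=N$ to be the largest power of 4 not exceeding $n/2$. Then (6.1) holds and $N>n/8$, which gives the stated bound. Larger $n$ follow by further enlargement. For the singular case take

$$N=4^{\lfloor(t+2)/3\rfloor},\qquad L=2^{t+2}/\sqrt N .$$

Then $L/N$ is 1, 2 or 4, and $L+N<6u^{-2/3}$. This proves the theorem. For $t=11$ and exact accumulation the singular matrix has order 768.

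One more column shows that the factors $n^{3/2}$ and $\varkappa(A)$ can occur together.

COROLLARY 6.2. *There are absolute constants $c,C>0$ such that for $C\le n\le cu^{-2/3}$ and $\varkappa\ge C$ some $n\times n$ matrix has $\varkappa(A)\le\varkappa$ and*

$$\omega(Q)\ge c\min(1,n^{3/2}u\varkappa).$$

Take the non-singular $X$ above, with $L=N$ the largest power of 4 such that $2N<n$. Scale its columns by powers of two to lengths between 1 and 2. By lemma 3.3, $\|X\|\le3$ and $\|X^{-1}\|\le2$. Let $e$ be the last unit vector and $\tau\le1$ a power of two, and put

$$A=\begin{pmatrix}X&e\\0&\tau\end{pmatrix},\qquad\varkappa(A)\le25/\tau .$$

The pivots $x_k$ give zero multipliers for the new column. For the pivots $a_j$ alone we have $\|U\|=O(u)$, and

$$\sum_j\hat a_j\hat a_j^Te=(1+O(u))\,\eta(w+\eta e)/K^2.$$

Put $\rho=\|w\|/K$, so that $N^{3/2}u/6\le\rho\le1/2$. By lemma 3.1 the last computed column is

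$$q=(\rho^2e-\eta w/K^2;\ \tau)+O(Nu).$$

For large $N$ its component along $w$ has modulus at least $\rho/2$, and $\|q\|\le2\rho+\tau$. Since $w$ lies in the span of the orthogonal columns $x_k$, we get $\omega(Q)\ge\rho/(4\rho+2\tau)$. Choosing $25/\varkappa\le\tau<50/\varkappa$ and enlarging $A$ to order $n$ proves the corollary.

## 7. Errors in the computed solution.

The preceding examples use a given order of the columns. Pivoting on the largest column does not escape them, since it can be made to choose this order by scaling with rapidly decreasing powers of two. For the least squares problem we now give one example which covers all orders.

THEOREM 7.1. *There is an absolute constant $C$ with the following property. For $n\ge5$ and $2^t\ge Cn^3$ there is a least squares problem with $m\le4n^2+1$ and $\varkappa(A)=1+O(nu)$ such that, for every order of the columns, the error in the computed $x$ exceeds the error caused by any perturbation with*

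$$\|\delta A\|_E/\|A\|_E,\quad\|\delta b\|/\|b\|\ \le\ (n/\sqrt3-C\sqrt n)u .$$

*This remains true if the perturbation may also act on added zero rows, and if each column of $A$ is reorthogonalized up to $n$ times.*

The constants implied by $O$ are absolute. Let $p=2\nu+1$ be a prime with $n\le p\le2n$. Label $p^2$ rows by the pairs $(\xi,\zeta)$ modulo $p$, and let $\chi_j$ be the indicator of the set where $\xi+j\zeta\in\{1,\dots,\nu\}$. Each set has $\nu p$ elements, and two of them have $\nu^2$ in common. Hence the vectors $c_j=p\chi_j-\nu\mathbf 1$ are orthogonal to each other and to $\mathbf 1$. Their components are $\nu+1$ and $-\nu$, and their squared length is $\ell=p^2\nu(\nu+1)$.

Let $K$ be the least integer with $\nu K>2^{t-1}$, and take

$$a_j=(Kc_j;\eta),\qquad\eta=\mathrm{fl}\big((K\ell/p)^{1/2}\big),\qquad b=(\mathbf 1;0).$$

Then $A^Tb=0$, so the exact solution is zero. We have $\eta^2=O(u)K^2\ell$, which gives $\varkappa(A)=1+O(nu)$. Also $\eta^2$ is of the exact order $n^2/u$.

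Number the columns in the order in which they become pivots. We claim that for $j\ge k$

$$a_j^{(k)}=\big(Kc_j-w_k;\ \eta(1+O(ku))\big),\qquad w_k=\sum_{i<k}\chi_i .\tag{7.1}$$

The upper components of these vectors have spacing 1. The vector $w_k$ is orthogonal to $c_j$ for $j\ge k$, and $\|w_k\|^2\le n^2p^2=O(n^2u)\eta^2$. Using (2.2) and $\mu=O(n^2u)$ we get

$$r'_{kj}=\frac{\eta^2}{K^2\ell}\big(1+O(n^2u)\big)=\frac{1+O(n^2u)}{Kp}=O(u).$$

The quantities subtracted from the upper components are therefore

$$\Big(\frac12+\frac1{2p}\Big)\big(1+O(n^2u)\big)\quad\text{and}\quad-\Big(\frac12-\frac1{2p}\Big)\big(1+O(n^2u)\big),$$

according as $\chi_k$ is 1 or 0. If $C$ is large enough, the nearest integers are 1 and 0. The last component has a relative change $O(u)$, and (7.1) follows for $k+1$.

For $k<j$ we now have

$$q_k^Tq_j=-K\ell/p+\eta^2\big(1+O(n^2u)\big)=O(n^2u^2)\|q_k\|^2 .$$

By lemma 2.1 reorthogonalization leaves $Q$ unchanged. Each repeated sweep gives multipliers $O(n^2u^2)$, so the off-diagonal elements of $R'$ remain $O(u)$. Moreover $\|U\|=O(u)$.

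On the other hand $q_k^Tb=-(k-1)\nu p$, so that

$$\hat q_k^Tb/\|b\|=-(k-1)u\,\big(1+O(1/n)\big).$$

By lemma 3.1, $y=\hat Q^Tb+O(nu)\|b\|$. In the back-substitution $R+\delta R=\|a_1\|(I+O(nu))$. Hence the computed solution satisfies

$$\|x\|\,\|a_1\|/\|b\|=\big(n^{3/2}/\sqrt3+O(n)\big)u .\tag{7.2}$$

Now consider a perturbation of relative size $\epsilon\le nu$. Since $A^Tb=0$, its solution $\tilde x$ satisfies

$$(A+\delta A)^T(A+\delta A)\tilde x=\delta A^Tb+(A+\delta A)^T\delta b ,$$

also when zero rows have been added. As $\|A\|_E=\sqrt n\|a_1\|$, we obtain

$$\|\tilde x\|\,\|a_1\|/\|b\|\le\epsilon(\sqrt n+1)\big(1+O(n^{3/2}u)\big).$$

Comparison with (7.2) proves the theorem.

Together with theorem 3.2 this shows that *for large $n$ and small $n^3u$, pivoting can improve the worst backward error by at most a factor of about $\sqrt3$.* Rice [6] observed experimentally that pivoting has only a small effect on the orthogonality; this is a worst case counterpart for the solution.

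## 8. Conclusions.

The rank condition (6.4) of [1] is sharp up to a constant factor, even for columns which are orthogonal to within any prescribed $\varepsilon$, subject to the restrictions on the arithmetic in section 2. In the ranges stated above, the estimates (6.14) and (8.19) of [1] for the orthogonality and the solution can be improved by the factor $n^{1/2}$ which follows from [2], and by no more than a constant beyond that. More accurate inner-products are of no help, since the examples hold for exact accumulation. The errors arise when the columns are rounded after each step.

The examples are highly structured and say nothing about typical errors. The critical size $u^{-2/3}$ is far beyond practical dimensions in IEEE double precision, but it is $65536$ in single precision and about $161$ in half precision. We do not know whether a nearly orthogonal matrix with $O(u^{-2/3})$ columns can lose rank for every order of its columns.
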